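# A Barvinok–Pataki Theorem for Measures: The Exact Rank at Which Matrix Factorization Becomes Log-Concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factorization with a squared Frobenius penalty is a non-convex problem which, for sufficiently large rank, is equivalent to a convex one. The same objective defines the standard Bayesian factorization model. There the factors are integrated out, and the equivalence gives no information on the resulting distribution. In this paper we find the rank at which convexity survives this integration. We prove that any $d$ quadratic forms of a centered Gaussian vector, summed over $r\ge d+1$ independent copies, have a log-concave joint law. The bound does not depend on the dimension, the covariance or the forms, and it is optimal for every $d$. We also prove that the product of $n\times r$ and $r\times m$ standard Gaussian matrices is log-concave if and only if $r\ge n+m$. Hence a factorized model with $d$ linear measurements has log-concave predictions, for every convex loss, once $r\ge\min(d+1,n+m)$. Finally, we show that this condition is necessary for almost every measurement operator and for every connected matrix completion mask.

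## 1 Introduction

Writing a matrix as a product $AB^\top$ and penalizing the norms of the factors is a standard way to learn it from data [1]. The method is well understood because it hides a convex problem. When the number of columns $r$ is at least $\min(n,m)$, minimizing the penalty over all factorizations gives the trace norm. Ciliberto, Stamos and Pontil [2] used this fact to derive an exact test for global optimality and a procedure for choosing $r$. When the data consist of $d$ measurements, the results of Barvinok [3] and Pataki [4] show that $r$ of order $\sqrt{2d}$ already suffices, whatever the size of the matrix.

The same objective is also used as a negative log-posterior [5, 6]. The penalty is then a Gaussian prior on the factors, and the minimum over factorizations is replaced by an integral. The counterpart of convexity is log-concavity, which rules out multiple modes and implies concentration and stability. Segert and Wycoff [7] compared the law of $AB^\top$ with the log-concave density proportional to $e^{-\lambda\|W\|_*}$ for $r=n=m$. They found that the two agree to leading exponential order and differ in the lower order terms. Those terms decide log-concavity, since the trace norm is linear along rays.

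In this paper we determine when the factorized model is log-concave. Our main result is an analogue for measures of the Barvinok–Pataki theorem: every $d$-dimensional linear image of a Wishart matrix with $d+1$ degrees of freedom is log-concave. The Wishart matrix may be arbitrarily large, in which case it is singular and its support is not even convex. A second result treats the whole product $AB^\top$, and a matching obstruction shows that both results are exact.

The paper is organized as follows. In Sec. 2 we introduce the model and the questions that we address. In Sec. 3 we state our results, and in Sec. 4 we derive their consequences for inference. All proofs are in the Appendix.

## 2 Background and Problem Setting

We consider the problem of minimizing
$$
f_\lambda(W)=\ell(\mathcal X(W))+\lambda\|W\|_*,\qquad \mathcal X(W)=(\langle X_a,W\rangle)_{a=1}^d ,
$$
over $W\in\mathbb R^{n\times m}$. Here $\lambda>0$, $X_1,\dots,X_d\in\mathbb R^{n\times m}$, and $\ell:\mathbb R^d\to\mathbb R$ is convex and bounded below. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm. Two examples are the following.

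*Matrix Completion.* Each $X_a$ selects one entry. The observed entries, called the mask, are the edges of a bipartite graph on the $n$ rows and $m$ columns.

*Multi-task Learning.* Each $X_a$ has one nonzero column, which holds an input point for the corresponding task, and $d$ is the total number of examples.

### 2.1 Matrix Factorization Approach

The factorized objective is
$$
g_{\lambda,r}(A,B)=\ell(\mathcal X(AB^\top))+\frac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big),\qquad A\in\mathbb R^{n\times r},\ B\in\mathbb R^{m\times r}.
$$
It acts on the vector of predictions $y\in\mathbb R^d$ through the regularizer
$$
\Omega_r(y)=\tfrac12\inf\big\{\|A\|_F^2+\|B\|_F^2:\ \mathcal X(AB^\top)=y\big\}.
$$
The predictions are quadratic forms in the stacked factors:
$$
y_a=\operatorname{tr}(U^\top C_aU),\qquad U=\begin{pmatrix}A\\B\end{pmatrix},\qquad C_a=\frac12\begin{pmatrix}0&X_a\\X_a^\top&0\end{pmatrix}. \tag{1}
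$$
If $r\ge\min(n,m)$ [1, 2], or if $r(r+1)/2\ge d$ [3, 4], then $\Omega_r(y)=\inf\{\|W\|_*:\mathcal X(W)=y\}$, which is convex.

### 2.2 The Probabilistic Model

The posterior on the factors has density proportional to $e^{-g_{\lambda,r}}$. A temperature parameter can be absorbed in $\ell$ and $\lambda$. The posterior law of $y$ is proportional to $e^{-\ell(y)}\mu_r(dy)$, where
$$
\mu_r=\text{the law of }\mathcal X(AB^\top)\text{ when }A,B\text{ have i.i.d. }\mathcal N(0,1/\lambda)\text{ entries}.
$$
The negative log-density of $\mu_r$ therefore takes the place of $\lambda\Omega_r$.

A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. Changing $\lambda$ only rescales $\mu_r$, so it does not affect this property.

Two sufficient conditions are classical. If $r\ge n+m+1$, the Wishart matrix $UU^\top$ has a log-concave density, and Prékopa's theorem [8] applies. If the matrices $C_a$ commute, as they do for $d=1$, then $y$ is a linear image of independent $\chi^2_r$ variables, which are log-concave for $r\ge2$. This leaves two questions.

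- **Is there a dimension-free rank?** The Barvinok–Pataki bound depends only on $d$. We are not aware of any such bound for log-concavity, even for $d=2$.
- **What is the exact rank?** For a given design or mask, we would like to know precisely which values of $r$ make $\mu_r$ log-concave.

## 3 Analysis

We answer both questions. The analysis has four steps.

- (Props. 2 and 3) Every linear function of a random reflection of $\mathbb R^{2r}$ is distributed as a coordinate of a rotation invariant vector in $\mathbb R^{r+1}$.
- (Thm. 4) Comparing two independent copies of the model, we deduce log-concavity for $r\ge d+1$.
- (Prop. 5 and Thm. 6) At $r=n+m$ the negative log-density of $AB^\top$ satisfies the gradient criterion of [2]. A maximum principle turns this bound into convexity.
- (Prop. 7 and Thm. 8) Neither rank can be lowered.

**Remark.** Related work has mostly concerned sampling. Moitra and Risteski [6] prove mixing near a manifold of minimizers, under isometry or incoherence assumptions. Tiwary, Jhajharia and Banerjee [9] study the effect of width on sampling in neural networks. Tolbert [10] places the trace norm directly in the prior for matrix completion. We study the global shape of the usual factorized model, for arbitrary data. The value $n+m$ also appears as a phase boundary in the learning coefficient of reduced rank regression [11], which is a local quantity.

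### 3.1 Random Rotations and Reflections

Let $\mathbf O_r$ be the orthogonal group, and let $\omega_k$ denote the first coordinate of a uniform unit vector in $\mathbb R^k$. The following class goes back to Schoenberg [12].

**Definition 1 (Spherical Variables).** A real random variable is *$k$-spherical* if it has the law of $R\,\omega_k$ for some random $R\ge0$ independent of $\omega_k$.

Equivalently, the variable is distributed as the first coordinate of a rotation invariant vector in $\mathbb R^k$. Dropping coordinates shows that it is then $j$-spherical for all $j\le k$.

If $O$ is uniform on $\mathbf O_r$ and $M$ has rank one, then $\langle M,O\rangle$ is $r$-spherical. The next result reduces higher ranks to this case.

**Proposition 2 (Halving the Rank).** *Let $O$ be uniform on $\mathbf O_r$ and let $M\in\mathbb R^{r\times r}$ satisfy $\operatorname{rank}(M)\le2k\le r$. Then $\langle M,O\rangle$ has the law of $\langle M',O\rangle$ for a random matrix $M'$ of rank at most $k$, independent of $O$. Consequently, $\langle M,O\rangle$ is $r$-spherical for every singular $M\in\mathbb R^{r\times r}$.*

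A *random reflection* of $\mathbb R^{2r}$ is a matrix $J=O\operatorname{diag}(I_r,-I_r)O^\top$ with $O$ uniform on $\mathbf O_{2r}$. For reflections we gain one dimension and need no condition on the rank.

**Proposition 3 (Reflections are Spherical).** *If $J$ is a random reflection of $\mathbb R^{2r}$, then $\langle M,J\rangle$ is $(r+1)$-spherical for every symmetric $M\in\mathbb R^{2r\times2r}$.*

### 3.2 A Dimension-Free Rank for Log-Concavity

We can now state our main result. It holds for arbitrary quadratic forms.

**Theorem 4 (Log-Concavity of Quadratic Maps).** *Let $C_1,\dots,C_d$ be symmetric $N\times N$ matrices, and let $U\in\mathbb R^{N\times r}$ have i.i.d. centered Gaussian columns with any covariance. If $r\ge d+1$, then*
$$
Y=\big(\operatorname{tr}(U^\top C_aU)\big)_{a=1}^d
$$
*has a log-concave law.*

The proof starts from the observation that, if $Y$ has density $p$, then $p(y+z)p(y-z)$ is proportional to the joint density of the half-sum and half-difference of two independent copies. Rotating their $2r$ columns preserves the sum and turns the difference into a linear image of a random reflection. We need the second derivative in $z$ to be nonpositive at zero.

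In Fourier variables, two derivatives in dimension $d$ produce the radial weight of dimension $d+2$. Prop. 3 gives the right sign along every ray as soon as $d+2\le r+1$.

Rotating two copies is a standard device for Gaussian inequalities [13], and spheres have long been used to prove convexity of the range of quadratic maps [14]. The new ingredient is Prop. 3, together with its use along rays.

Thm. 4 also has a geometric reading. Suppose that $C_1=I$ and the $C_a$ are linearly independent. The standard Gaussian density is then constant on each set $\{U:\operatorname{tr}(U^\top C_aU)=y_a,\ a\le d\}$, and its logarithm is affine in $y$. So for $r\ge d+1$ the volume of this set, measured as the density of the image of Lebesgue measure, is a log-concave function of $y$. These non-convex sets are the feasible sets of factorized semidefinite programs, and their volumes behave like those of parallel sections of a convex body.

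### 3.3 A Gradient Criterion for the Full Product

When $d\ge n+m$ it is better to study $W=AB^\top$ itself. For $r\ge n+m$ this matrix has a continuous positive density, which we write as $e^{-\phi_r}$.

The test of [2] declares a critical point globally optimal when the gradient of the loss with respect to $W$ has operator norm at most $\lambda$. The same inequality appears here, as a property of the prior.

**Proposition 5 (Gradient Bound).** *Let $r=n+m$. Then $|\phi_r(W)-\phi_r(W')|\le\lambda\|W-W'\|_*$ for all $W,W'$. In particular, $\|\nabla\phi_r(W)\|\le\lambda$ wherever the gradient exists.*

The density of $W$ is a Bessel function of matrix argument [15] and satisfies a second order differential equation. Prop. 5 is the bound needed to apply a two-point maximum principle, in the manner of Korevaar [16], to that equation.

**Theorem 6 (Log-Concavity of the Product).** *If $r\ge n+m$, then $\phi_r$ is convex.*

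The new case is $r=n+m$, where the Wishart density of $UU^\top$ is unbounded and hence not log-concave.

### 3.4 The Exact Rank

A single obstruction shows that both theorems are optimal.

**Proposition 7 (A Necessary Condition).** *In the setting of Thm. 4, let $r\ge1$ be arbitrary and let the columns of $U$ be standard Gaussian. Suppose that some linear combination of the $C_a$ has a largest eigenvalue which is positive and simple, with eigenvector $v$. If $Y$ is log-concave, then*
$$
r\ge1+\dim\operatorname{span}\{C_1v,\dots,C_dv\}.
$$

Combining the above results gives the threshold.

**Theorem 8 (The Exact Rank).**

1. *For every $\mathcal X$, the measure $\mu_r$ is log-concave if $r\ge\min(d+1,\,n+m)$.*
2. *For Lebesgue almost every $(X_1,\dots,X_d)$, it is log-concave only if $r\ge\min(d+1,\,n+m)$.*
3. *For matrix completion with any nonempty mask, $\mu_r$ is log-concave if and only if $r$ is at least the number of vertices in the largest connected component of the mask.*

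For a mask that connects all rows and columns, the threshold is $n+m$. For a mask made of $d$ entries of one row it is $d+1$, so Thm. 4 is optimal for every $d$. The table compares the two notions of convexity.

| | Sufficient rank given $d$ | Sufficient rank given $n,m$ |
|---|---|---|
| $\Omega_r$ is convex | $r(r+1)/2\ge d$ [3, 4] | $r\ge\min(n,m)$ [1, 2] |
| $\mu_r$ is log-concave | $r\ge d+1$ (Thm. 4) | $r\ge n+m$ (Thm. 6) |

## 4 Consequences for Inference

Log-concavity passes from the prior to the posterior, including predictions on which no data were observed.

**Corollary 9 (Posterior Predictions).** *Let $j\ge0$ and $r\ge\min(d+j+1,\,n+m)$. For every convex loss that is bounded below, the joint posterior law of $\mathcal X(AB^\top)$ and of any $j$ further linear functions of $AB^\top$ is log-concave.*

For instance, if $r\ge d+2$, every entry of $AB^\top$ has a unimodal posterior, whatever the design, the data and the noise level.

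The second consequence is a Bayesian counterpart of the equivalence between $g_{\lambda,r}$ and $f_\lambda$. For the square loss $\ell(y)=|y-b|^2/(2\sigma^2)$, let $\hat y_\sigma(b)$ be the posterior mean of $y$. The relation between posterior means and penalized least squares is known [17], and Thm. 8 decides when the penalty is convex.

**Corollary 10 (Posterior Mean).** *If $r\ge\min(d+1,\,n+m)$, then for every $\sigma>0$ there is a closed proper convex function $\psi_\sigma$ such that*
$$
\hat y_\sigma(b)=\operatorname*{argmin}_{y}\ \tfrac12|y-b|^2+\psi_\sigma(y)\qquad\text{for all }b\in\mathbb R^d.
$$
*Moreover, the posterior covariance of $y$ is at most $\sigma^2I$ for all $b$. Below the thresholds in parts 2 and 3 of Thm. 8, both conclusions fail for some $\sigma$.*

## 5 Conclusions

We determined the rank at which matrix factorization stays convex when the factors are integrated out. It is $\min(d+1,n+m)$ in the worst case, for generic designs, and for connected masks. The dimension-free part follows from a general theorem on Gaussian quadratic forms.

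Two questions remain. First, we have not given a sampling algorithm, and log-concavity of the predictions does not by itself bound the mixing time of a chain on the factors. Second, special designs may have a lower threshold. Prop. 7 suggests that $r>\max_v\dim\operatorname{span}\{C_1v,\dots,C_dv\}$ is always sufficient. Thms. 4 and 6 prove this when the maximum equals $d$, and for the forms (1) when it equals $n+m-1$.

# Appendix

We first recall the published facts that we use, and then prove the results of the paper. We write $\overset{d}{=}$ for equality in law and, by rescaling, take $\lambda=1$.

## A Auxiliary Results

**Lemma A.1 (Log-Concave Measures [8], [18, Ch. 2]).** *Log-concavity of probability measures is preserved by linear maps, products, convolutions and weak limits. It is also preserved by reweighting with a positive integrable log-concave function.*

**Lemma A.2 (Wishart Matrices [19, Thms. 3.2.1 and 3.2.10]).** *Let $G\in\mathbb R^{n\times s}$, $s\ge n$, have i.i.d. $\mathcal N(0,\Sigma)$ columns with $\Sigma\succ0$. Then $D=GG^\top$ has density*
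$$
c_{n,s}\det(\Sigma)^{-s/2}\det(D)^{(s-n-1)/2}e^{-\operatorname{tr}(\Sigma^{-1}D)/2},\qquad D\succ0.
$$
*Let $\Sigma=I$ and partition $D$ after its first row and column. Then $D_{11}-D_{12}D_{22}^{-1}D_{21}$ has law $\chi^2_{s-n+1}$ and is independent of $(D_{21},D_{22})$.*

**Lemma A.3 (Generalized Gradients [20, Props. 2.3.2, 2.3.3 and Thm. 2.5.1]).** *Let $u$ be a Lipschitz function on a Euclidean space, differentiable outside a null set $\mathcal Z$. Its generalized gradient $\partial u(x)$ is the convex hull of the limits of $\nabla u(x_k)$ along sequences $x_k\to x$ with $x_k\notin\mathcal Z$. If $u_0,u_1$ are Lipschitz and $u_0+u_1$ has a minimum at $x$, then $0\in\partial u_0(x)+\partial u_1(x)$.*

**Lemma A.4 (Proximity Operators [21]).** *A map from $\mathbb R^d$ to itself is the proximity operator of a closed proper convex function if and only if it is $1$-Lipschitz and is the gradient of a convex function.*

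## B Proofs

### Proof of Proposition 2 (Halving the Rank)

The law of $\langle M,O\rangle$ depends only on the singular values of $M$. Since $r-k\ge k$, we can place the $2k$ largest of them on the diagonals of two matrices $P,Q\in\mathbb R^{(r-k)\times k}$. We may therefore write
$$
M=\begin{pmatrix}0&Q^\top\\P&0\end{pmatrix},\qquad O=\begin{pmatrix}Z&L^\top\\K&*\end{pmatrix},
$$
with $Z\in\mathbb R^{k\times k}$ and $K,L\in\mathbb R^{(r-k)\times k}$. Then $\langle M,O\rangle=\langle P,K\rangle+\langle Q,L\rangle$.

Orthogonality gives $K^\top K=I-Z^\top Z$ and $L^\top L=I-ZZ^\top$. As $Z$ is square, $K$ and $L$ have the same singular values.

Let $G\in\mathbf O_k$ and $H\in\mathbf O_{r-k}$ be uniform, independent of each other and of $O$. The matrix $\operatorname{diag}(G^\top,I)\,O\,\operatorname{diag}(I,H^\top)$ is again uniform. It has the same block $K$, while $L$ is replaced by $HLG$. Given $O$, the matrices $HLG$ and $HKG$ have the same law, because $L$ and $K$ have the same singular values. Hence $(K,L)\overset d=(K,HKG)$, and
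$$
\langle M,O\rangle\overset d=\langle P+H^\top QG^\top,K\rangle=\langle M',O\rangle,\qquad M'=\begin{pmatrix}0&0\\P+H^\top QG^\top&0\end{pmatrix}.
$$
The matrix $M'$ has rank at most $k$ and is independent of $O$.

For the last claim, suppose that $\operatorname{rank}(M)\le\rho$ with $2\le\rho\le r-1$. Then $k=\lceil\rho/2\rceil$ satisfies $k<\rho$ and $\rho\le2k\le r$. We apply the construction repeatedly, each time conditionally on the previous matrix, until the rank is at most one. For such a matrix $M'$ we have $\langle M',O\rangle\overset d=\|M'\|\,\omega_r$. ∎

### Proof of Proposition 3 (Reflections are Spherical)

The law of $J$ is invariant under orthogonal conjugation, so we may assume that $e_1$ is an eigenvector of $M$. Let $\mathbf S=\{T\in\mathbf O_{2r}:Te_1=e_1\}$. Take $T$ uniform on $\mathbf S$, $O$ uniform on $\mathbf O_r$ and $c\overset d=\omega_{r+1}$, all independent. Put $s=\sqrt{1-c^2}$ and
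$$
J'=T\begin{pmatrix}cI_r&sO\\sO^\top&-cI_r\end{pmatrix}T^\top .
$$

We claim that $J'\overset d=J$. Both matrices lie in the set $\mathcal J$ of symmetric matrices with square $I$ and trace zero. Both laws are invariant under conjugation by $\mathbf S$.

The orbits of $\mathbf S$ in $\mathcal J$ are the level sets of the $(1,1)$ entry. Indeed, if this entry equals $t$, then
$$
e_1=\sqrt{(1+t)/2}\;v_++\sqrt{(1-t)/2}\;v_-
$$
for unit vectors $v_\pm$ in the $\pm1$ eigenspaces. Given two matrices with the same $t$, an orthogonal map matching their eigenspaces and their vectors $v_\pm$ fixes $e_1$ and conjugates one into the other.

It thus suffices to compare the $(1,1)$ entries. The entry of $J'$ is $c$. The entry of $J$ is $2\beta-1$ with $\beta\sim\mathrm{Beta}(r/2,r/2)$. Both have density proportional to $(1-t^2)^{r/2-1}$ on $(-1,1)$, which proves the claim.

Now partition $\tilde M=T^\top MT$ into $r\times r$ blocks. Then
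$$
\langle M,J'\rangle=c\,\alpha+s\,\langle2\tilde M_{12},O\rangle,\qquad \alpha=\operatorname{tr}\tilde M_{11}-\operatorname{tr}\tilde M_{22}.
$$
Since $e_1$ is an eigenvector of the symmetric matrix $\tilde M$, the first row of $\tilde M_{12}$ is zero. So $\tilde M_{12}$ is singular, and Prop. 2 applies conditionally on $T$. We obtain
$$
\langle M,J\rangle\overset d=\alpha\,c+R\,s\,\omega_r ,
$$
where $(\alpha,R)$, $c$ and $\omega_r$ are independent. The pair $(c,s\,\omega_r)$ is distributed as the first two coordinates of a uniform unit vector in $\mathbb R^{r+1}$. Hence the right hand side has the law of $\sqrt{\alpha^2+R^2}\;\omega_{r+1}$. ∎

### Proof of Theorem 4 (Log-Concavity of Quadratic Maps)

For $\epsilon>0$ let $p(y)=\mathbb E\,e^{-|y-Y|^2/\epsilon}$. This smooth positive function is proportional to the density of $Y$ plus an independent $\mathcal N(0,\frac\epsilon2I)$ vector. By Lemma A.1 it suffices to prove that $p$ is log-concave for every $\epsilon$.

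*Two copies.* Let $U_0,U_1$ be independent copies of $U$, with images $Y_0,Y_1$. Set $V=[U_0\ U_1]\in\mathbb R^{N\times2r}$ and $M_a=V^\top C_aV$. Then
$$
(Y_0+Y_1)_a=\operatorname{tr}M_a,\qquad (Y_0-Y_1)_a=\langle M_a,\operatorname{diag}(I_r,-I_r)\rangle .
$$
The columns of $V$ are i.i.d. centered Gaussian, so $VO\overset d=V$ for an independent uniform $O\in\mathbf O_{2r}$. Therefore $(Y_0+Y_1,Y_0-Y_1)\overset d=(S,\Delta)$, where
$$
S_a=\operatorname{tr}M_a,\qquad\Delta_a=\langle M_a,J\rangle,
$$
and $J$ is a random reflection independent of $V$.

Fix $y,h\in\mathbb R^d$. Put $w=e^{-|2y-S|^2/(2\epsilon)}$, a positive function of $V$ alone. Let $\xi\sim\mathcal N(0,I_d)$ be independent of $(V,J)$. The parallelogram law and the Gaussian characteristic function give
$$
p(y+th)\,p(y-th)=\mathbb E\Big[w\,e^{-|2th-\Delta|^2/(2\epsilon)}\Big]=\mathbb E\Big[w\cos\frac{\langle\xi,2th-\Delta\rangle}{\sqrt\epsilon}\Big].
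$$
We differentiate twice at $t=0$, which is justified because $w\le1$ and $\mathbb E|\xi|^2<\infty$. This yields
$$
p(y)^2\;h^\top\nabla^2\log p(y)\,h=-\frac2\epsilon\,\mathbb E\Big[w\,\langle\xi,h\rangle^2\cos\frac{\langle\xi,\Delta\rangle}{\sqrt\epsilon}\Big]. \tag{2}
$$

*Positivity along rays.* Write $\xi=\chi_d\,\theta$, where $\theta$ is a uniform unit vector and $\chi_d$ is an independent chi variable. The chi densities satisfy $\mathbb E[\chi_d^2\,u(\chi_d)]=d\,\mathbb E\,u(\chi_{d+2})$ for every bounded measurable $u$. So the expectation in (2) equals
$$
d\;\mathbb E\Big[w\,\langle\theta,h\rangle^2\cos\frac{\chi_{d+2}\langle\theta,\Delta\rangle}{\sqrt\epsilon}\Big], \tag{3}
$$
with $\chi_{d+2}$ independent of $(V,J,\theta)$.

Condition on $(V,\theta)$. By Prop. 3, the variable $\langle\theta,\Delta\rangle=\langle\sum_a\theta_aM_a,J\rangle$ is $(r+1)$-spherical. Since $r+1\ge d+2$, it has the law of $R\,\omega_{d+2}$ for some $R\ge0$. The product $\chi_{d+2}\,\omega_{d+2}$ is standard Gaussian, and thus
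$$
\mathbb E\Big[\cos\frac{\chi_{d+2}\langle\theta,\Delta\rangle}{\sqrt\epsilon}\;\Big|\;V,\theta\Big]=\mathbb E_R\,e^{-R^2/(2\epsilon)}>0 .
$$
Hence (3) is nonnegative, and (2) shows that $\log p$ is concave. ∎

### Proof of Proposition 5 (Gradient Bound)

Given $A$, the columns of $W=AB^\top$ are i.i.d. $\mathcal N(0,AA^\top)$. By Lemma A.2, the density of $W$ is proportional to
$$
\int_{D\succ0}\det(D)^{(r-m-n-1)/2}\,e^{-\operatorname{tr}(D)/2}\,e_D(W)\,dD,\qquad e_D(W)=e^{-\operatorname{tr}(W^\top D^{-1}W)/2}.
$$
For $r\ge n+m$ this is proportional to
$$
F(W)=\mathbb E\,e_D(W), \tag{4}
$$
where $D$ is an $n\times n$ standard Wishart matrix with $r-m$ degrees of freedom. We have $0<F\le F(0)=1$. By dominated convergence, $F$ is continuous and tends to zero at infinity. Write $\phi=-\log F$, which differs from $\phi_r$ by a constant.

Let $r=n+m$. By the singular value decomposition of $W-W'$ and the triangle inequality, it suffices to treat differences of rank one. Since $F(OW)=F(W)$ for $O\in\mathbf O_n$, we may assume that $W$ and $W'$ differ only in their first row.

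Let $w_1^\top$ be the first row of $W$ and $W_2$ the remaining rows. Block inversion gives
$$
\operatorname{tr}(W^\top D^{-1}W)=\frac{|w_1-W_2^\top D_{22}^{-1}D_{21}|^2}{\tau}+\operatorname{tr}(W_2^\top D_{22}^{-1}W_2),
$$
where $\tau=D_{11}-D_{12}D_{22}^{-1}D_{21}$. By Lemma A.2, $\tau\sim\chi_1^2$ is independent of $(D_{21},D_{22})$. The Laplace transform of the Lévy distribution is $\mathbb E\,e^{-a^2/(2\tau)}=e^{-|a|}$, so
$$
F(W)=\mathbb E\exp\Big(-|w_1-W_2^\top D_{22}^{-1}D_{21}|-\tfrac12\operatorname{tr}(W_2^\top D_{22}^{-1}W_2)\Big).
$$
Replacing $w_1$ by $w_1'$ changes the integrand by a factor of at most $e^{|w_1-w_1'|}=e^{\|W-W'\|_*}$. This proves the Lipschitz bound. The gradient bound follows because the operator norm is dual to the trace norm. ∎

### Proof of Theorem 6 (Log-Concavity of the Product)

If $r\ge n+m+1$, the density of $UU^\top$ in Lemma A.2 is log-concave. Since $AB^\top$ is a block of $UU^\top$, Lemma A.1 applies.

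Let $r=n+m$. Transposing if necessary, assume $n\le m$, so that almost every $W$ has full row rank. We keep the notation of (4).

*A differential equation.* For an invertible $g\in\mathbb R^{n\times n}$, the matrix $g^{-1}Dg^{-\top}$ is Wishart with $\Sigma=(g^\top g)^{-1}$. Lemma A.2 gives
$$
F(gW)=|\det g|^n\;\mathbb E\Big[e^{-\operatorname{tr}((g^\top g-I)D)/2}\,e_D(W)\Big]. \tag{5}
$$
Since $e_D\le1$, the function $F(gW)$ is smooth in $g$ for every $W$, and its derivatives in $g$ are continuous in $W$. Define
$$
E_{ij}u(W)=\frac{d}{dt}\Big|_{t=0}u\big(\exp(t\,e_ie_j^\top)W\big),\qquad \mathcal L=\sum_{i,j=1}^nE_{ij}^2-n\sum_{i=1}^nE_{ii}.
$$
Differentiating (5) gives
$$
E_{ij}F=n\,\delta_{ij}F-\mathbb E[D_{ij}\,e_D].
$$

Near a matrix of full row rank we have $e_D\le e^{-c\operatorname{tr}D^{-1}}$ for some $c>0$. There $F$ is smooth and we may differentiate in $W$ under the expectation. We have
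$$
E_{ij}e_D=-(D^{-1}WW^\top)_{ij}\,e_D,\qquad\sum_{i,j}D_{ij}(D^{-1}WW^\top)_{ij}=\|W\|_F^2 .
$$
Applying $E_{ij}$ a second time and summing, we obtain
$$
\mathcal LF(W)=\|W\|_F^2\,F(W). \tag{6}
$$
By continuity, (6) holds for all $W$. Equations of this type are known for matrix Bessel functions, see e.g. [22].

*Generalized gradients.* Let $K(W)$ be the matrix with entries $E_{ij}\phi(W)$. It is continuous in $W$, and it equals $\nabla\phi(W)W^\top$ when $W$ has full row rank. Lemma A.3 and Prop. 5 then give, for every $W$,
$$
\Xi\in\partial\phi(W)\quad\Longrightarrow\quad K(W)=\Xi W^\top\ \text{ and }\ \|\Xi\|\le1. \tag{7}
$$

*The maximum principle.* For a pair $(W_0,W_1)$, set
$$
\bar W=\tfrac12(W_0+W_1),\qquad G=\sqrt{F(W_0)F(W_1)},\qquad\Gamma=G-F(\bar W).
$$
Since $\phi$ is continuous, it suffices to show that $\Gamma\le0$. Suppose otherwise. As $G$ tends to zero at infinity, $\Gamma$ attains a positive maximum at some pair $(W_0,W_1)$. There $\bar W\ne0$, because $F(0)=1\ge G$.

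Variations that keep $\bar W$ fixed show that $Z\mapsto\phi(W_0+Z)+\phi(W_1-Z)$ is minimal at $Z=0$. By Lemma A.3 there is $\Xi\in\partial\phi(W_0)\cap\partial\phi(W_1)$. By (7),
$$
\|K(W_0)-K(W_1)\|_F=\|\Xi(W_0-W_1)^\top\|_F\le\|W_0-W_1\|_F. \tag{8}
$$

Now let the operators $E_{ij}$ act on both matrices at once. Eq. (6) reads $-\mathcal L\phi+\|K\|_F^2=\|W\|_F^2$. Applying the chain rule to $G=e^{-(\phi(W_0)+\phi(W_1))/2}$, and then using (8), we get
$$
\begin{aligned}
\frac{\mathcal LG}{G}&=\tfrac12\|W_0\|_F^2+\tfrac12\|W_1\|_F^2-\tfrac14\|K(W_0)-K(W_1)\|_F^2\\
&\ge\tfrac12\|W_0\|_F^2+\tfrac12\|W_1\|_F^2-\tfrac14\|W_0-W_1\|_F^2=\|\bar W\|_F^2 .
\end{aligned}
$$
Multiplying $W_0$ and $W_1$ by $g$ also multiplies $\bar W$ by $g$, so (6) applies to the term $F(\bar W)$. Hence $\mathcal L\Gamma\ge\|\bar W\|_F^2\,\Gamma>0$. But at a maximum $E_{ij}\Gamma=0$ and $E_{ij}^2\Gamma\le0$, so $\mathcal L\Gamma\le0$. This is a contradiction. ∎

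### Proof of Proposition 7 (A Necessary Condition)

Let $C_\theta=\sum_a\theta_aC_a$ be the given combination, scaled to have largest eigenvalue $1/2$, and let $|v|=1$. Define $\Lambda:\mathbb R^N\to\mathbb R^d$ by $\Lambda u=(v^\top C_au)_a$. Its rank is $k=\dim\operatorname{span}\{C_av\}$. The vector $q=\Lambda v$ is nonzero, since $\langle\theta,q\rangle=1/2$. Let $\Pi$ be the orthogonal projection onto $q^\perp$.

Suppose that $Y$ is log-concave. For $0<\epsilon<1$, reweight its law by $e^{(1-\epsilon)\langle\theta,y\rangle}$. The new law is log-concave. It is the law of $Y$ when the columns of $U$ have inverse covariance $I-2(1-\epsilon)C_\theta$.

This matrix has eigenvalue $\epsilon$ on $v$. On $v^\perp$ it has a positive definite limit as $\epsilon\to0$, because the top eigenvalue of $C_\theta$ is simple. We can thus write
$$
U=\epsilon^{-1/2}vx^\top+U'.
$$
Here $x\sim\mathcal N(0,I_r)$ is independent of $U'$, and the columns of $U'$ are i.i.d. and converge in law to a nondegenerate Gaussian vector $\zeta$ on $v^\perp$. Expanding,
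$$
Y=\epsilon^{-1}|x|^2q+2\epsilon^{-1/2}\Lambda U'x+\big(\operatorname{tr}(U'^\top C_aU')\big)_a ,
$$
and the last term is bounded in probability. Therefore
$$
\big(2\epsilon\langle\theta,Y\rangle,\ \tfrac12\sqrt\epsilon\,\Pi Y\big)\longrightarrow\big(|x|^2,\ |x|\,\Pi\Lambda\zeta\big)
$$
in law, with $\zeta$ independent of $x$. By Lemma A.1 the limit is log-concave.

Since $\Pi\Lambda v=0$, the space $\Pi\Lambda(v^\perp)=\Pi\Lambda(\mathbb R^N)$ has dimension $k-1$. In suitable linear coordinates, $\Pi\Lambda\zeta$ is standard Gaussian on $\mathbb R^{k-1}$. The limit then has a continuous density proportional to
$$
t^{(r-k-1)/2}\exp\Big(-\frac t2-\frac{|z|^2}{2t}\Big),\qquad t>0,\ z\in\mathbb R^{k-1}.
$$
Its logarithm is concave along $z=0$ only if $r\ge k+1$. ∎

### Proof of Theorem 8 (The Exact Rank)

*Part 1.* If $r\ge d+1$, apply Thm. 4 to the forms (1). If $r\ge n+m$, apply Thm. 6 and Lemma A.1.

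*Part 2.* Almost every $X_1$ has a positive and simple largest singular value. Let $v_1,v_2$ be its left and right singular vectors. Then $C_1$ has a positive and simple largest eigenvalue, with eigenvector $v=(v_1,v_2)$, and
$$
2C_av=(X_av_2,\;X_a^\top v_1).
$$
The linear map $X\mapsto(Xv_2,X^\top v_1)$ has a kernel of dimension $(n-1)(m-1)$, so its rank is $n+m-1$. Also $C_1v\neq0$. Hence, for almost every $X_2,\dots,X_d$, the vectors $C_av$ span a space of dimension $\min(d,n+m-1)$. Prop. 7 gives the claim.

*Part 3.* Different components of the mask involve disjoint rows of $U$, so their observed entries are independent. By Lemma A.1, $\mu_r$ is log-concave if and only if the law of each component is. We may therefore assume that the mask is connected and has $n+m$ vertices. Sufficiency follows from part 1.

For necessity, note that $2\sum_aC_a$ is the adjacency matrix of the mask. By the Perron–Frobenius theorem, its largest eigenvalue is positive and simple, with an entrywise positive eigenvector $v$. A vector $u$ is orthogonal to all the $C_av$ if and only if
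$$
u_i/v_i=-u_j/v_j\qquad\text{for every edge }\{i,j\}.
$$
On a connected bipartite graph these equations have a one-dimensional space of solutions. So the $C_av$ span a space of dimension $n+m-1$, and Prop. 7 gives $r\ge n+m$. ∎

### Proof of Corollary 9 (Posterior Predictions)

Append the $j$ functions to $\mathcal X$. By Thm. 8, the prior law of the resulting vector in $\mathbb R^{d+j}$ is log-concave. Its posterior law is obtained by reweighting with $e^{-\ell}$, viewed as a function of the first $d$ coordinates. Lemma A.1 concludes the proof. ∎

### Proof of Corollary 10 (Posterior Mean)

Let $p_\sigma(b)=\int e^{-|y-b|^2/(2\sigma^2)}\mu_r(dy)$. Differentiating under the integral gives
$$
\hat y_\sigma(b)=b+\sigma^2\nabla\log p_\sigma(b),\qquad
\nabla\hat y_\sigma(b)=I+\sigma^2\nabla^2\log p_\sigma(b)=\sigma^{-2}\operatorname{Cov}(y\mid b)\succeq0 .
$$
Thus $\hat y_\sigma$ is always the gradient of a convex function. Together with Lemma A.4, these identities show that the following are equivalent:

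- $\hat y_\sigma$ is a proximity operator of a closed proper convex function;
- $\operatorname{Cov}(y\mid b)\preceq\sigma^2I$ for all $b$;
- $p_\sigma$ is log-concave.

By Lemma A.1, $p_\sigma$ is log-concave for every $\sigma>0$ if and only if $\mu_r$ is log-concave. Both claims now follow from Thm. 8. ∎
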